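\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sr}{Shift-Repair}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Volume-Based Batch Sampling in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batch of $k$ examples chosen from an unlabeled pool can determine a classifier more precisely than $k$ random examples. For rectangles anchored at the origin under a product distribution in dimension $d$, Citovsky et al.\ bounded the ratio of the resulting version space diameters by $\beta=d/\log k$, assuming a pool of size $n\gg k^2$. In this work, we determine the best possible ratio up to a factor $O(\log\log n)$, for all $d\le k$ and all pools with $k\le n^{1-a}$, where $a>0$ is any constant. For $d\le c\log n$ the factor $d$ can be removed: the optimal ratio is $\Theta(1/\log(ek/d))$, and the optimal diameter is $\Theta(d/k)$. With a pool of polynomial size, the ratio still tends to zero when $d=o(\log^2k/\log\log k)$. Finally, we show that once $d=\Omega(\log^2k)$, no subset of such a pool improves on a random batch by more than a constant factor.
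\end{abstract}

\section{Introduction}

Labels are often collected in large batches, and a whole batch has to be selected before any of its labels is seen. Practical methods try to make the batch diverse, because a random batch repeats itself in some places and leaves holes in others. It is natural to ask how much can be gained in this way, and how the gain depends on the dimension and on the supply of unlabeled data.

Citovsky et al.~\cite{citovsky} formalized the question in the analysis of their Cluster-Margin algorithm. They call a sampler \emph{$\beta$-efficient} if the version space it leaves has at most $\beta$ times the diameter left by a random batch of the same size. Their Theorem~4.2 treats anchored rectangles under a product distribution, with batch size $k=o(\sqrt n)$ for a pool of size $n$. It spreads $k/d$ queries along each coordinate axis, and obtains diameter $d^2/k$ and $\beta=d/\log k$. This gives a gain only for $d<\log k$. The analysis also treats the selected pool points as if they lay on the axes, so it does not show what a finite pool costs as $d$ grows.

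In this paper, we show that the answer is governed by $d/\log n$. Let $\ell=\log(ek/d)$, and assume only that $k\le n^{1-a}$ for a fixed $a>0$. Our contributions are the following.
\begin{itemize}
\item We give a sampler, \sr, that achieves diameter $O(d/k)$ and $\beta=O(1/\ell)$ when $d\le\frac a{24}\log n$. This is optimal up to a constant, even among samplers that may query arbitrary points of the cube.
\item In every dimension, the same sampler achieves $\beta=O\big((1+d\log\log n/\log n)/\ell\big)$. Under the assumptions of \cite{citovsky}, this extends the range in which $\beta\to0$ from $d=o(\log k)$ to $d=o(\log^2k/\log\log k)$.
\item We prove that every sampler has $\beta=\Omega\big(\min\{1,(1+d/\log n)/\ell\}\big)$. The upper bound is therefore always within a factor $O(\log\log n)$ of the truth.
\end{itemize}

\subsection{Related Work}

The closest work is \cite{citovsky}. Besides the upper bound above, it gives a lower bound $\beta=\Omega(1/\log k)$ from a one-dimensional example. We know of no later improvement of either bound, and of no lower bound on $\beta$ that grows with the dimension. Guarantees for batch active learning over several rounds, such as \cite{gentile}, concern the excess risk for a given target, while we study a single batch that must serve all targets.

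A batch leaves a small diameter exactly when it meets every large symmetric difference of two anchored rectangles. This links the problem to \emph{dispersion}, the volume of the largest empty axis-parallel box. A set of dispersion $\eta$ leaves diameter at most $2d\eta$. Wengiel's recent bound $\eta=O(d\log d/k)$ \cite{wengiel} thus gives diameter $O(d^2\log d/k)$ with freely placed points. By the lower bound of Bukh and Chao~\cite{bukh}, this route cannot go below order $d^2/k$ for large $k$. Methods that thin a random sample to a set of low discrepancy \cite{dwivedi,ezeunala} do select from a pool, but their guarantees have the form $(\log k)^{O(d)}/k$, which for our purpose is no better than a random batch.

Several of our tools come from this literature. Sampling at random and then hitting the missed sets one at a time goes back to Chazelle and Friedman~\cite{chazelle}, and was applied to dispersion by Arman and Litvak~\cite{arman}. Moving sample points away from the boundary of the cube is an idea of Litvak~\cite{litvak}. Wengiel~\cite{wengiel} combines it with group testing designs, so that one point serves several coordinates. The designs we use are the selectors of De Bonis, G\k{a}sieniec and Vaccaro~\cite{debonis}, with a bound on the test size. Emptying a box by slightly shortening its other sides is a standard step in lower bounds for dispersion \cite{hinrichs,trodler,wengiel}. Our problem has two additional difficulties: the errors on all $d$ faces add up, and the points must come from the pool.

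The difference between pools and arbitrary queries has been studied for halfspaces by Diakonikolas, Kane and Ma~\cite{diakonikolas} and by Sharma~\cite{sharma}. The ratio $d/\log n$ appears in \cite{diakonikolas} and in active testing \cite{balcan}. As in those two works, our lower bound starts from a property that all small subsets of the pool satisfy.

\section{Algorithm}\label{sec:algorithm}

This section describes \sr, which is summarized in Algorithm~\ref{alg:sr}. Let $\mathcal D=\otimes_{i=1}^d\mathcal D_i$ be a distribution on $[0,1]^d$ whose marginal distribution functions $F_i$ are continuous and known. Let $\mathcal H$ consist of the indicators of the rectangles $\{x:x\le v\}$, $v\in[0,1]^d$. The pool $X$ consists of $n$ independent draws from $\mathcal D$. For a finite set $S$, the largest version space diameter that $S$ can leave is
\[
D(S)=\sup\Big\{\Pr_{x\sim\mathcal D}[f(x)\ne f'(x)]\ :\ f,f'\in\mathcal H\text{ agree on }S\Big\}.
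\]
We fix $a\in(0,1)$ and assume $d\le k\le n^{1-a}$. The letters $c,C$ denote positive constants that depend at most on $a$. Logarithms are natural, $|\cdot|$ is the $\ell_1$ norm of a vector, and $\le,\wedge,\vee$ act coordinatewise.

We work in the coordinates $t_i=-\log F_i(x_i)$. The distribution becomes the product $\mu$ of $d$ standard exponential laws, and the hypotheses become the orthants
\[
B(\tau)=\{t\in\R_+^d:t\ge\tau\},\qquad \mu(B(\tau))=e^{-|\tau|}.
\]
Thresholds with infinite entries are limits of finite ones, and omitting them does not change $D(S)$.

A point is informative about $\tau_i$ only if it passes the thresholds in all other coordinates. The sampler therefore favors points whose coordinates exceed a \emph{shift} $z$, which costs a factor $e^{|z|}$ in pool size. Also, if $|\tau|$ is bounded, then only $O(d/2^j)$ thresholds can be as large as $2^j/d$. At that scale, one point can examine several coordinates at once.

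If $d>\log^2n$, or if $n$ is below a constant $n_0(a)$, the sampler returns a random batch. Otherwise it proceeds in three steps.

\begin{algorithm}[t]
\caption{The \sr\ Algorithm}\label{alg:sr}
\begin{algorithmic}[1]
\REQUIRE Pool $X$ of size $n$, batch size $k$.
\STATE Put each $t\in X$ into $S_0$ independently with probability $\varphi(t)/n$.
\IF{$|S_0|>k/2$}
\RETURN any $k$ points of $X$.
\ENDIF
\FOR{$L=1,2,\dots$}
\STATE $\mathcal M\gets$ the sets in $\mathcal R_L$ that contain no point of $S_0$.
\IF{$|\mathcal M|\le k/2$ and every set in $\mathcal M$ meets $X$}
\STATE Add to $S_0$ one pool point from each set in $\mathcal M$.
\RETURN $S_0$, padded with arbitrary pool points to size $k$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Initialization step.}
Put $h=a\log n/(12d)$. We form a list $\mathcal Z$ of shifts $z$ with weights $\pi(z)$. If $h<2$, the only shift is $(h,\dots,h)$, and it has weight $1$.

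If $h\ge2$, consider each integer $m\ge1$ with $(m-1)h\le1+\log n$. Fix a partition of $[d]$ into $m$ blocks, possibly empty, of size at most $d/m+1$. For all positive integers $y_1,\dots,y_m$ with sum at most $2m$, form the vector $z$ that equals $y_bh$ on block $b$. If $|z|\le2dh+mh$, append $z$ to $\mathcal Z$ with weight
\[
\pi(z)=\exp\big(-(1-a/8)(m-1)h\big).
\]

Next, let $J=\lceil\log_2(d(1+\log n))\rceil$. For each \emph{level} $j\in[J]$ define
\[
K_j=[u_j,\,2^{j+1}/d],\qquad\text{where }u_1=0\text{ and }u_j=2^{j-1}/d\text{ for }j\ge2.
\]
The length $|K_j|$ lies between $1/d$ and $2^{j+1}/d$. Let $\mathcal A_j$ be the family of group tests given by Lemma~\ref{lem:tests}. It consists of at most $Cd/j^3$ subsets of $[d]$, each of size at most $j^{10}$.

\medskip\noindent\textbf{Sampling step.}
A \emph{component} $p=(z,A,j,\alpha)$ consists of a shift $z\in\mathcal Z$ together with one of the following choices:
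\[
\begin{array}{llll}
\text{base:}&A=\emptyset,&j=1,&\alpha=1;\\
\text{single:}&A=\{i\},\ i\in[d],&j\in[J],&\alpha=1/(dj^2);\\
\text{group:}&A\in\mathcal A_j,&j\in[J],&\alpha=j/d.
\end{array}
\]
Its measure $\nu_p$ is supported on
\[
\Omega_p=\{t:\ t_q\in K_j\cap[0,z_q+4j]\text{ for }q\in A,\quad t_q\ge z_q\text{ for }q\notin A\},
\]
where it has Lebesgue density
\begin{equation}\label{eq:density}
c_0k\,\pi(z)\,\alpha\,|K_j|^{-|A|}\prod_{q\notin A}e^{-(t_q-z_q)} .
\end{equation}
Here $c_0$ is a small constant. Set $\varphi=\max_p d\nu_p/d\mu$. Each pool point $t$ is kept with probability $\varphi(t)/n$, which is at most $1$ by Lemma~\ref{lem:mass}.

\medskip\noindent\textbf{Repair step.}
An \emph{outline} for a shift $z$ is a vector $\sigma\in z+\frac1d\{0,1,\dots,2^J\}^d$. When $h\ge2$ we allow only $\sigma=z$. Let $s(\sigma)$ be the number of coordinates with $\sigma_q>z_q$. For each component $p=(z,A,j,\alpha)$, each outline $\sigma$ for $z$, and each $i\in A\cup\{q:\sigma_q>z_q\}$, define
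\[
\Omega(p,\sigma,i)=\{t\in\Omega_p:\ t_q\ge\sigma_q\text{ for all }q\notin A\cup\{i\}\}.
\]
Cut this set, in order of increasing $t_i$, into consecutive slices of $\nu_p$-measure exactly
\begin{equation}\label{eq:theta}
\theta=c_1Lj\,(1+s(\sigma)h),
\end{equation}
and discard the remainder. Here $L\ge1$ is a parameter and $c_1$ is a small constant. All these slices together form the finite family $\mathcal R_L$. The sampler takes the smallest $L$ for which it can afford to hit every slice that is still empty. Such an $L$ exists because $\mathcal R_L$ is empty for large $L$.

\section{Theoretical Guarantees}\label{sec:theory}

We now state what \sr\ achieves and how close it is to optimal. Following the proofs in \cite{citovsky}, we take the diameter for the worst target and average over the draw of the data. The proofs are given in Appendix~\ref{app:theory}.

\subsection{The Optimal $\beta$ for Volume-Based Sampling}

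\begin{definition}
For $d\le k\le n$, let
\[
\Delta(d,k,n)=\E\min_{S\subseteq X,\ |S|=k}D(S),\qquad
\beta^*(d,k,n)=\frac{\Delta(d,k,n)}{\Delta(d,k,k)}.
\]
\end{definition}

The denominator is the expected diameter left by a random batch. Thus $\beta^*$ is the smallest $\beta$ for which a $\beta$-efficient volume-based sampler exists. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $a\in(0,1)$. Let $n\ge3$, $1\le d\le k\le n^{1-a}$ and $\ell=\log(ek/d)$.
\begin{enumerate}
\item[(i)] If $d\le\frac a{24}\log n$, then $c/\ell\le\beta^*(d,k,n)\le C/\ell$.
\item[(ii)] For every $d$,
\[
c\min\Big\{1,\ \frac1\ell\Big(1+\frac d{\log n}\Big)\Big\}
\ \le\ \beta^*(d,k,n)\ \le\
\min\Big\{1,\ \frac C\ell\Big(1+\frac{d\log\log n}{\log n}\Big)\Big\}.
\]
\end{enumerate}
\end{theorem}

The setting of \cite{citovsky} is covered by $a=1/2$. There, the bound $d/\log k$ improves to $O(1/\log k)$ for $d\le\frac1{24}\log k$. For larger $d$, up to $\log^2k$, it improves to $O(d\log\log k/\log^2k)$. If the pool has polynomial size, then $\beta^*\to0$ for $d=o(\log^2k/\log\log k)$, while $\beta^*$ stays bounded away from zero for $d=\Omega(\log^2k)$.

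The range in (i) is best possible up to the constant. Indeed, if $\ell\to\infty$, then by (ii) the rate $O(1/\ell)$ forces $d=O(\log n)$.

Theorem~\ref{thm:main} follows from the trivial bound $\beta^*\le1$ and the next three statements. The first identifies the denominator of $\beta^*$, and the other two bound the numerator.

\begin{lemma}\label{lem:random}
For all $k\ge d$, we have $c\,d\ell/k\le\Delta(d,k,k)\le C\,d\ell/k$, with absolute constants.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:main}, the batch $S$ returned by \sr\ satisfies $\E D(S)\le C\Lambda d/k$, where
\[
\Lambda=\begin{cases}1&\text{if }d\le\frac a{24}\log n,\\[2pt] 1+d\log\log n/\log n&\text{otherwise.}\end{cases}
\]
\end{theorem}

For example, given a pool of size $\max\{k^2,e^{48d}\}$, one batch of $k=O(d/\epsilon)$ labels gives $\E D(S)\le\epsilon$. For small $\epsilon$, a random batch needs order $(d/\epsilon)\log(1/\epsilon)$ labels, and the bound of \cite{citovsky} requires $d^2/\epsilon$.

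The lower bound applies to all subsets of the pool simultaneously, so it holds for samplers of unlimited computational power.

\begin{theorem}\label{thm:lower}
Let $d\le k$. Every set $S$ of $k$ points has $D(S)\ge d/(40ek)$. Moreover, there is an absolute constant $c>0$ such that, for $n\ge\max\{k,3\}$, with probability at least $1-1/n$ every $S\subseteq X$ of size $k$ satisfies
\[
D(S)\ge c\,\frac dk\,\min\Big\{\ell,\ 1+\frac d{\log n}\Big\}.
\]
\end{theorem}

\section{Conclusion}

For anchored rectangles and $k\le n^{1-a}$, we have determined the best efficiency of a volume-based sampler up to a constant when $d\le\frac a{24}\log n$ or $d\ge\ell\log n$. Between these ranges our bounds differ by a factor $O(\log\log n)$, which we have not been able to remove. The guarantees count labels and unlabeled examples. We have not optimized the constants, and we make no claim about running time. It would be interesting to know the corresponding answer for pools that are only slightly larger than the batch.

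\begin{thebibliography}{99}\small
\bibitem{arman} A.~Arman and A.~E. Litvak. Minimal dispersion on the cube and the torus. \emph{J. Complexity}, 2024.
\bibitem{balcan} M.-F. Balcan, E.~Blais, A.~Blum and L.~Yang. Active property testing. \emph{FOCS}, 2012.
\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{bukh} B.~Bukh and T.-W. Chao. Empty axis-parallel boxes. \emph{Int. Math. Res. Not.}, 2022.
\bibitem{chazelle} B.~Chazelle and J.~Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica}, 1990.
\bibitem{citovsky} G.~Citovsky, G.~DeSalvo, C.~Gentile, L.~Karydas, A.~Rajagopalan, A.~Rostamizadeh and S.~Kumar. Batch active learning at scale. \emph{NeurIPS}, 2021. arXiv:2107.14263.
\bibitem{debonis} A.~De Bonis, L.~G\k{a}sieniec and U.~Vaccaro. Optimal two-stage algorithms for group testing problems. \emph{SIAM J. Comput.}, 2005.
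\bibitem{diakonikolas} I.~Diakonikolas, D.~M. Kane and M.~Ma. Active learning of general halfspaces: label queries vs membership queries. \emph{NeurIPS}, 2024.
\bibitem{dwivedi} R.~Dwivedi, O.~N. Feldheim, O.~Gurel-Gurevich and A.~Ramdas. The power of online thinning in reducing discrepancy. arXiv:1608.02895.
\bibitem{ezeunala} E.~Ezeunala, A.~V. Jha and H.~Jiang. Quasi-Monte Carlo beyond Hardy--Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921.
\bibitem{gentile} C.~Gentile, Z.~Wang and T.~Zhang. Fast rates in pool-based batch active learning. \emph{JMLR}, 2024.
\bibitem{hinrichs} A.~Hinrichs, D.~Krieg, R.~J. Kunsch and D.~Rudolf. Expected dispersion of uniformly distributed points. \emph{J. Complexity}, 2020.
\bibitem{litvak} A.~E. Litvak. A remark on the minimal dispersion. arXiv:2005.12243.
\bibitem{sharma} D.~Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001.
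\bibitem{trodler} M.~Tr\"odler, J.~Volec and J.~Vyb\'iral. A tight lower bound on the minimal dispersion. \emph{European J. Combin.}, 2024.
\bibitem{wengiel} N.~Wengiel. A phase diagram for inverse dispersion. arXiv:2612.14836.
\end{thebibliography}

\appendix
\section{Extended Theoretical Analysis}\label{app:theory}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $n<n_0(a)$, then $D(S)\le1\le n_0d/k$. If $n\ge n_0$ and $d>\log^2n$, then $\Lambda\ge1+\log n\ge\ell$, and Lemma~\ref{lem:random} gives the result. We may therefore assume that $n$ is large and $d\le\log^2n$. In particular, $J=O(\log\log n)$ and $dh\ge1$. Note also that $h\ge2$ exactly when $d\le\frac a{24}\log n$.

We begin with three lemmas about the construction. Say that a family $\mathcal A$ \emph{isolates} $i$ in $H$ if $A\cap H=\{i\}$ for some $A\in\mathcal A$.

\begin{lemma}\label{lem:tests}
For all $d,j\ge1$ there is a family $\mathcal A_j$ of at most $Cd/j^3$ subsets of $[d]$, each of size at most $j^{10}$, with the following property. In every $H\subseteq[d]$ with $|H|\le2jd/2^j$, the family isolates all but at most $d/(2^jj^5)$ elements.
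\end{lemma}

\begin{proof}
For the finitely many $j$ with $2^j<4j^{11}$, take all singletons. For the other $j$, put $s=2jd/2^j$, $r=d/(2^jj^5)$ and $b=j^{10}$, so that $bs/d\le1/2$. If $s<1$, the empty family works. Otherwise $d\ge2^j/(2j)\ge j^3$.

Form a random test from $b$ independent uniform draws from $[d]$. Fix $G\subseteq H$ with $|H|\le s$ and $|G|>r$. The probability that exactly one draw lands in $H$, and that this draw lands in $G$, is
\[
b\,\frac{|G|}d\Big(1-\frac{|H|}d\Big)^{b-1}\ge\frac{br}{2d}.
\]
Take $N=\lceil4jsd/(br)\rceil=\lceil8d/j^3\rceil\le9d/j^3$ independent tests. They isolate no element of $G$ in $H$ with probability at most $e^{-2js}$. The number of pairs $(G,H)$ is at most $(2ed/s)^s=(e2^j/j)^s<e^{2js}$. Hence some family isolates an element of $G$ for every such pair. For this family, the set of non-isolated elements of $H$ cannot have more than $r$ elements.
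\end{proof}

\begin{lemma}\label{lem:shifts}
We have $\sum_{z\in\mathcal Z}\pi(z)\le C$, and $\pi(z)e^{|z|}\le e\,n^{3a/8}$ for every $z\in\mathcal Z$. For every $\tau\in\R_+^d$ with $|\tau|\le1+\log n$, there is $z\in\mathcal Z$ such that
\begin{equation}\label{eq:boost}
\pi(z)e^W\ge cW^5,\qquad\text{where }W=1+|\tau\wedge z|,
\end{equation}
and such that $z\ge\tau$ if $h\ge2$.
\end{lemma}

\begin{proof}
If $h<2$, then $\pi(z)=1$, $e^{|z|}=n^{a/12}$ and $e^W\ge W^5/120$.

Let $h\ge2$. Each $m$ contributes at most $\binom{2m}m\le4^m$ shifts, each of weight at most $e^{-7(m-1)/4}$. Since $4e^{-7/4}<1$, the total weight is bounded. For each of these shifts,
\[
\pi(z)e^{|z|}\le\exp\big(2dh+h+\tfrac a8(m-1)h\big)\le\exp\big(3dh+\tfrac a8(1+\log n)\big)\le e\,n^{3a/8}.
\]
Given $\tau$, take $m=\lfloor|\tau|/h\rfloor+1$. Let $M_b$ be the maximum of $\tau$ on block $b$, with $M_b=0$ for an empty block, and set $y_b=\lfloor M_b/h\rfloor+1$. Then $\sum_bM_b\le|\tau|<mh$, so $\sum_by_b\le2m$. The resulting vector satisfies $z\ge\tau$ and
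\[
|z|\le(d/m+1)\sum_bM_b+dh\le2dh+mh,
\]
so it is in $\mathcal Z$. Finally, $W=1+|\tau|\ge(m-1)h$, which gives $\pi(z)e^W\ge e^{aW/8}\ge cW^5$.
\end{proof}

\begin{lemma}\label{lem:mass}
If $c_0$ is small enough and $n$ is large, then $\sum_p\nu_p(\Omega_p)\le k/4$ and $\varphi\le n^{1-a/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:density}, $\nu_p(\Omega_p)\le c_0k\pi(z)\alpha$. For each shift, the coefficients $\alpha$ sum to at most $1+\sum_j(1+C)/j^2$. The first claim now follows from Lemma~\ref{lem:shifts}.

In $d\nu_p/d\mu$, a coordinate $q\notin A$ contributes a factor $e^{z_q}$, and a coordinate $q\in A$ contributes at most $de^{z_q+4j}$. Since $\alpha\le J$ and $|A|\le J^{10}$,
\[
\frac{d\nu_p}{d\mu}\le kJ\,\pi(z)e^{|z|}\,(de^{4J})^{J^{10}}\le k\,n^{3a/8}e^{O((\log\log n)^{11})}\le n^{1-a/2}.\qedhere
\]
\end{proof}

The next lemma is the central step. It shows that every large empty difference of two orthants contains one of the slices.

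\begin{lemma}\label{lem:cover}
If $c_1$ is small enough, then for every $L\ge1$, each finite set $S$ that meets all members of $\mathcal R_L$ has $D(S)\le2Ld/k$.
\end{lemma}

\begin{proof}
Put $\epsilon=Ld/k\ge1/n$, and suppose that $D(S)>2\epsilon$.

\emph{An empty difference.} Take two orthants that agree on $S$ and are at distance more than $2\epsilon$. Their intersection is an orthant that also agrees with them on $S$. So there are $\omega,\xi\ge0$ such that $B(\omega)\setminus B(\omega+\xi)$ misses $S$ and $e^{-|\omega|}(1-e^{-|\xi|})>\epsilon$. It follows that $|\omega|<\log n$ and $\min\{|\xi|,1\}>\epsilon e^{|\omega|}$. Set $\delta=\xi/(2\max\{1,|\xi|\})$ and $\tau=\omega+\delta$. Then $B(\tau)\setminus B(\tau+\delta)$ misses $S$, and
\begin{equation}\label{eq:gap}
0\le\delta\le\tau,\qquad|\tau|\le1+\log n,\qquad\tfrac14\epsilon e^{|\tau|}\le|\delta|\le\tfrac12 .
\end{equation}

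Take $z$ and $W$ from Lemma~\ref{lem:shifts}. Call a coordinate $q$ \emph{high} if $\tau_q>z_q$, and \emph{low} otherwise. High coordinates occur only when $h<2$, in which case $z=(h,\dots,h)$. Define the outline $\sigma$ by $\sigma_q=z_q+\lceil d(\tau_q-z_q)_+\rceil/d$. Then $\sigma\ge\tau$, and $s(\sigma)$ is the number of high coordinates. Since $|(\tau-z)_+|=|\tau|-(W-1)$, we have
\begin{equation}\label{eq:outline}
1+s(\sigma)h\le W,\qquad|\sigma-z|\le|\tau|-W+2 .
\end{equation}

\emph{Choosing a coordinate.} The level of a low coordinate $i$ is the least $j\ge1$ with $\tau_i\le2^j/d$. Denote it by $j_i$. Then $j_i\le J$ and $2^{j_i}/d\le2/d+2\tau_i$, so
\begin{equation}\label{eq:levels}
\sum_{i\text{ low}}2^{j_i}/d\le2W .
\end{equation}
Let $H_j=\{q:\tau_q>u_j\}$. Suppose that $j>W$ is the level of some low coordinate $i$. Then $j\ge2$ and $i\in H_j$. Every $q\in H_j$ satisfies $\tau_q\wedge z_q>u_j$. This is clear if $q$ is low, and if $q$ is high then $z_q=h=z_i\ge\tau_i>u_j$. Therefore $|H_j|\le W/u_j\le2jd/2^j$, and Lemma~\ref{lem:tests} applies to $H_j$.

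Call a low coordinate $i$ \emph{grouped} if $j_i>W$ and $\mathcal A_{j_i}$ isolates $i$ in $H_{j_i}$. Call the other low coordinates \emph{single}. Assign the weights
\[
w_i=\begin{cases}h&\text{if $i$ is high},\\ 2^{j_i}/d&\text{if $i$ is grouped},\\ j_i^3\,2^{j_i}/d&\text{if $i$ is single}.\end{cases}
\]
The high coordinates have total weight at most $W$. By \eqref{eq:levels}, the grouped coordinates and the single coordinates of level at most $W$ together have weight at most $2W^4$. At a level $j>W$ there are at most $d/(2^jj^5)$ single coordinates, of total weight at most $j^{-2}$. Hence $\sum_iw_i\le5W^4$. By \eqref{eq:gap}, some coordinate $i$ satisfies
\begin{equation}\label{eq:pigeon}
\frac{\delta_i}{w_i}\ge\frac{\epsilon e^{|\tau|}}{20W^4}.
\end{equation}

\emph{Finding an empty slice.} We choose a component $p=(z,A,j,\alpha)$ according to the type of $i$. If $i$ is high, take the base component. If $i$ is single, take the single component with $A=\{i\}$ and $j=j_i$. If $i$ is grouped, take a group component with $j=j_i$ and $A\cap H_j=\{i\}$. Let
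\[
Y=\{t\in\Omega(p,\sigma,i):\ \tau_i\le t_i<\tau_i+\delta_i\}.
\]
For $t\in Y$ we have $t_q\ge\sigma_q\ge\tau_q$ when $q\notin A\cup\{i\}$, and $t_q\ge u_j\ge\tau_q$ when $q\in A\setminus\{i\}$. So $Y\subseteq B(\tau)\setminus B(\tau+\delta)$, and $Y$ misses $S$.

By \eqref{eq:density}, $\nu_p(Y)$ is $c_0k\pi(z)\alpha$ times a product of one factor for each coordinate.
\begin{itemize}
\item A coordinate $q\notin A\cup\{i\}$ contributes $e^{-(\sigma_q-z_q)}$.
\item A coordinate $q\in A\setminus\{i\}$ contributes $1$. Such a coordinate exists only if $i$ is grouped. In that case $2^{j+1}/d=4u_j<4\tau_i\le4W<4j$, so $K_j\subseteq[0,z_q+4j]$.
\item If $i$ is low, then $[\tau_i,\tau_i+\delta_i)\subseteq K_j\cap[0,z_i+4j]$, because $\delta_i\le\min\{\tau_i,1/2\}$. So $i$ contributes at least $d\delta_i/2^{j+1}$. Multiplied by $\alpha$, this bound equals $j\delta_i/(2dw_i)$, whether $i$ is single or grouped.
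\item If $i$ is high, it contributes $e^{-(\tau_i-z_i)}(1-e^{-\delta_i})\ge e^{-(\sigma_i-z_i)}\delta_i/2$. Here $\alpha=j=1$ and $dw_i=dh\ge1$, so $\alpha\delta_i/2\ge j\delta_i/(2dw_i)$.
\end{itemize}
In all cases, \eqref{eq:outline}, \eqref{eq:pigeon} and \eqref{eq:boost} give
\[
\nu_p(Y)\ge c_0k\,\pi(z)\,e^{-|\sigma-z|}\frac{j\delta_i}{2dw_i}
\ge\frac{c_0}{40e^2}\,Lj\,\frac{\pi(z)e^W}{W^4}
\ge c\,Lj\,(1+s(\sigma)h).
\]
For $c_1<c/2$, this is more than twice the slice measure \eqref{eq:theta}. Since $Y$ is cut out of $\Omega(p,\sigma,i)$ by an interval of values of $t_i$, it contains a whole slice. That slice belongs to $\mathcal R_L$ and misses $S$, a contradiction.
\end{proof}

It remains to show that few slices need repair.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose an integer $L_0\le C\Lambda$ such that $c_1L_0\ge10$ and, if $h<2$, also $c_1L_0h\ge8\log\log n$. Let $L\ge L_0$, and write $\theta_R\ge1$ for the value \eqref{eq:theta} attached to $R\in\mathcal R_L$.

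Fix a component $p$. At most $(d2^J)^s\le(\log n)^{6s}$ outlines have $s(\sigma)=s$, and only $s=0$ occurs when $h\ge2$. For each outline there are at most $j^{10}(1+s)$ choices of $i$, and each choice gives at most $\nu_p(\Omega_p)$ slices. Moreover $e^{-\theta_R}\le e^{-c_1Lj}(\log n)^{-8s}$, and $j^{10}e^{-c_1Lj}\le e^{-c_1L}$. By Lemma~\ref{lem:mass},
\begin{equation}\label{eq:sum}
\sum_{R\in\mathcal R_L}e^{-\theta_R}\le e^{-c_1L}\sum_p\nu_p(\Omega_p)\sum_{s\ge0}(1+s)(\log n)^{-2s}\le\frac k2\,e^{-c_1L}.
\end{equation}

Since $\int_R\varphi\,d\mu\ge\theta_R$, the sample $S_0$ misses $R$ with probability at most $(1-\theta_R/n)^n\le e^{-\theta_R}$. By \eqref{eq:sum} and Markov's inequality, $S_0$ misses more than $k/2$ slices with probability at most $e^{-c_1L}$.

The bound $\varphi\le n^{1-a/2}$ gives $n\mu(R)\ge n^{a/2}\theta_R$. So, for large $n$, the whole pool misses $R$ with probability at most $\exp(-n^{a/2}\theta_R)\le e^{-\theta_R}/k$. By \eqref{eq:sum}, the pool misses some slice with probability at most $e^{-c_1L}$.

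Let $L^*$ be the first $L\ge1$ for which the repair condition in Algorithm~\ref{alg:sr} holds. We have shown that $\Pr[L^*>L]\le2e^{-c_1L}$ for all $L\ge L_0$, so $\E L^*\le C\Lambda$. The size of $S_0$ is binomial with mean at most $k/4$, so it exceeds $k/2$ with probability at most $e^{-k/12}$. Lemma~\ref{lem:cover} now yields
\[
\E D(S)\le\frac{2d}k\,\E L^*+e^{-k/12}\le C\Lambda\,\frac dk.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

If $\tau,\delta\ge0$ and $B(\tau)\setminus B(\tau+\delta)$ misses $S$, then
\begin{equation}\label{eq:witness}
D(S)\ge e^{-|\tau+\delta|}(e^{|\delta|}-1)\ge e^{-|\tau+\delta|}\,|\delta| .
\end{equation}
We look for gaps in the first $d'=\lceil d/2\rceil$ coordinates. The other coordinates, which form the set $Q=[d]\setminus[d']$, are used to exclude the points that fall in these gaps. The main issue is that a single choice of thresholds on $Q$ has to clear gaps in order $d$ coordinates at once.

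\begin{lemma}\label{lem:probes}
For every set $S$ of $k$ points there is $P\subseteq[d']$ with $|P|\ge d/8$ such that, for each $i\in P$, the set
\[
S_i=\{t\in S:\ t_i<1/d,\ \text{ and }t_q\ge1/d\text{ for all }q\in[d']\setminus P\}
\]
has at most $4k/d$ points.
\end{lemma}

\begin{proof}
First let $P$ be a uniformly random subset of $[d']$. Consider a point with exactly $r$ of its first $d'$ coordinates below $1/d$. It lies in $r$ of the sets $S_i$ if all those coordinates are in $P$, and in none otherwise. Since $r2^{-r}\le1/2$, we get $\E\sum_{i\in P}|S_i|\le k/2$. Hence some $P$ satisfies
\[
|P|-\frac{d'}{2k}\sum_{i\in P}|S_i|\ge\frac{d'}4 .
\]
Delete from $P$ every $i$ with $|S_i|>2k/d'$. At least $d'/4$ indices remain, and the deletion can only shrink their sets $S_i$.
\end{proof}

Fix such a set $P$. Suppose we have a subset $P'\subseteq P$, intervals $I_i=[y_i,y_i+\lambda)\subseteq[0,1/d)$ for $i\in P'$, and a vector $\zeta\in\R_+^Q$ with the following property: for each $i\in P'$, every $t\in S_i$ with $t_i\in I_i$ has $t_q<\zeta_q$ for some $q\in Q$. Then
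\begin{equation}\label{eq:blocked}
D(S)\ge e^{-1-|\zeta|}\,|P'|\,\lambda .
\end{equation}
To see this, let $(\tau_q,\delta_q)$ equal $(y_q,\lambda)$ on $P'$, $(1/d,0)$ on $[d']\setminus P'$, and $(\zeta_q,0)$ on $Q$. A point $t\in S$ in $B(\tau)\setminus B(\tau+\delta)$ would have $t_i\in I_i$ for some $i\in P'$. It would also lie in $S_i$ and satisfy $t_q\ge\zeta_q$ on $Q$, which is impossible. So \eqref{eq:witness} applies.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Split $[0,1/d)$ into $\lfloor4k/d\rfloor+1\le5k/d$ equal intervals. For each $i\in P$, one of them contains no value $t_i$ with $t\in S_i$. Applying \eqref{eq:blocked} with $P'=P$ and $\zeta=0$ gives $D(S)\ge d/(40ek)$, which is the first claim.

For the second claim, let
\[
L=\Big\lfloor\tfrac1{180}\min\{\ell,\ d/\log n\}\Big\rfloor .
\]
If $L=0$, the first claim suffices. So assume $L\ge1$. Then $d\ge180\log n$ and $|Q|\ge d/3$, and it is enough to prove $D(S)\ge cLd/k$.

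\emph{A property of the pool.} Say that $q\in Q$ \emph{blocks} a point $t$ if $t_q<1/L$. Given $L$ independent points, each $q\in Q$ blocks at least one of them with probability $1-1/e>0.63$, independently over $q$. By Hoeffding's inequality, fewer than half of the $q\in Q$ do so with probability at most $e^{-|Q|/30}\le e^{-d/90}$. Hence, except with probability $n^Le^{-d/90}\le e^{-d/180}\le1/n$, the following holds:
\begin{equation}\label{eq:pool}
\text{for every set of $L$ pool points, at least half of the $q\in Q$ block one of them.}
\end{equation}
Fix a pool with this property, an arbitrary $S\subseteq X$ of size $k$, and the set $P$ from Lemma~\ref{lem:probes}.

\emph{Windows.} Place $\lfloor8k/(dL)\rfloor$ disjoint half-open intervals of length $\lambda=L/(8k)$ in $[0,1/d)$. For $i\in P$, say that an interval \emph{holds} the points $t\in S_i$ whose coordinate $t_i$ lies in it. Call it a \emph{window} for $i$ if it holds at most $L$ points. Since $|S_i|\le4k/d$ and $k/d=e^{\ell-1}\ge e^{180L-1}$, the number of windows for $i$ is at least $4k/(dL)-1\ge(32e)^L$.

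\emph{Clearing a window.} Draw $q_1,q_2,\dots$ independently and uniformly from $Q$. A point is \emph{alive} as long as none of the coordinates drawn so far blocks it. For $0\le r\le L$ let $N_r=(32L)^r/r!$. Then
\[
1=N_0\le N_1\le\dots\le N_L\le(32e)^L,\qquad N_{r-1}=\frac r{32L}\,N_r .
\]
Fix $i\in P$. Define its \emph{state} as the least $r\ge0$ such that at least $N_r$ of its windows hold at most $r$ alive points. The state is initially at most $L$, and it never increases.

Suppose the state is $r\ge1$. Fewer than $N_{r-1}\le N_r/2$ windows hold at most $r-1$ alive points, so at least $N_r/2$ windows hold exactly $r$. From these, form disjoint groups of $\lceil L/r\rceil\le2L/r$ windows each. We obtain at least $\lfloor8N_{r-1}\rfloor\ge4N_{r-1}$ groups, and every group holds at least $L$ distinct alive points.

Say that the next draw \emph{hits} a group if it blocks one of the group's alive points. By \eqref{eq:pool}, the expected fraction of groups that are hit is at least $1/2$. So, with probability at least $1/3$, this fraction is at least $1/4$. Each group that is hit contains a window that now holds at most $r-1$ alive points. In that event there are at least $N_{r-1}$ such windows, and the state decreases.

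Thus, whatever the past, each draw decreases a positive state with probability at least $1/3$. The expected time to reach state $0$ is at most $3L$, so the state is $0$ after $6L$ draws with probability at least $1/2$.

This holds for each $i\in P$. By averaging, there is one sequence $q_1,\dots,q_{6L}$ after which the state is $0$ for all $i$ in a set $P'$ of size at least $|P|/2\ge d/16$. Each $i\in P'$ then has a window with no alive point. Let $\zeta$ equal $1/L$ on the drawn coordinates and $0$ elsewhere, so that $|\zeta|\le6$. By \eqref{eq:blocked},
\[
D(S)\ge e^{-7}\cdot\frac d{16}\cdot\frac L{8k}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:random}}

\begin{proof}
For the upper bound we use the classical double sampling inequality \cite{blumer}. If a class of sets has growth function $\Pi$ and $k\ge8/\epsilon$, then $k$ independent points miss some member of measure greater than $\epsilon$ with probability at most $2\Pi(2k)2^{-\epsilon k/2}$. Orthants have VC dimension $d$, so by Sauer's lemma their symmetric differences satisfy $\Pi(2k)\le(2ek/d)^{2d}$. Integrating the tail bound gives $\Delta(d,k,k)\le Cd\ell/k$.

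For the lower bound, the first claim of Theorem~\ref{thm:lower} covers the case where $\ell$ is at most a constant. So let $\ell$ be large, and put $\lambda=\ell/(4k)\le1/4$. Place $\lfloor4k/(d\ell)\rfloor$ disjoint half-open intervals of length $\lambda$ in $[0,1/d)$, and fix a coordinate $i$. Call an interval empty if it contains the $i$th coordinate of no sample point. Each interval is empty with probability at least $(1-\lambda)^k\ge e^{-\ell/2}$. The number $N$ of empty intervals therefore has
\[
\E N\ge\lfloor4e^{\ell-1}/\ell\rfloor\,e^{-\ell/2}\ge2 .
\]
These events are pairwise negatively correlated, because $1-x-y\le(1-x)(1-y)$ for $x,y\ge0$. So the variance of $N$ is at most $\E N$, and Chebyshev's inequality gives $\Pr[N=0]\le1/2$.

In each coordinate that has an empty interval, let $[\tau_i,\tau_i+\delta_i)$ be one. In the other coordinates put $\tau_i=\delta_i=0$. Then $B(\tau)\setminus B(\tau+\delta)$ misses the sample, $|\tau+\delta|\le1$, and $\E|\delta|\ge d\lambda/2$. By \eqref{eq:witness}, $\Delta(d,k,k)\ge d\ell/(8ek)$.
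\end{proof}

\end{document}
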